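# Tractable approximation of convex uncertainty over polytopes, with a worst-case optimal guarantee in the oracle model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos, Ben-Tal, de Ruiter, den Hertog and Zhen give a conservative approximation for constraints that are convex in the uncertain parameters, but no bound on its conservativeness. We strengthen their approximation for bounded polyhedral uncertainty sets. Our convex system accepts every solution that theirs accepts. It also accepts every solution that remains robust when the uncertainty set is inflated by a factor $\rho$ about a computed center. The construction is randomized, runs in polynomial time, and is conservative with high probability.

For a polytope of dimension $m$ and Minkowski asymmetry $\sigma$, described by $L$ nonnegative variables, $O(L)$ constraints give $\rho=O(\sqrt{\sigma m})$. On every symmetric polytope, the earlier approximation needs $\rho\ge m$ for some constraint function. With $L+N$ constraints, where $L^2\le N\le e^L$ and $L$ is large, we obtain $\rho=O(\min\{\sqrt{\sigma L/\ln N},\,L/\ln N\})$. In the worst case over such polytopes, this order is optimal among all methods that make $N$ oracle calls to the constraint function. We also give a deterministic variant and an extension to spectrahedra with a known bound on the asymmetry, both with a logarithmic loss.

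*Key words:* robust optimization, convex uncertainty, tightness factor, Minkowski asymmetry

## 1. Introduction

### 1.1. Problem Formulation

We study the robust constraint

$$f(A(x)\zeta+b(x))\le 0\qquad\forall\zeta\in U. \tag{1}$$

Here $f:\mathbb R^p\to(-\infty,+\infty]$ is a proper closed convex function, and $A(x)\in\mathbb R^{p\times L}$ and $b(x)\in\mathbb R^p$ depend affinely on $x\in\mathbb R^n$. Except in Section 3, the uncertainty set is a bounded polyhedron

$$U=\{\zeta\in\mathbb R^L_+\mid D\zeta=d\} \tag{2}$$

of dimension $m\ge1$. Its *Minkowski asymmetry* is the least $\sigma$ for which some $c^0\in U$ satisfies $c^0-U\subseteq\sigma(U-c^0)$. It lies in $[1,m]$ and equals one exactly when $U$ is centrally symmetric.

Write $X(U)$ for the set of solutions of (1). For $c\in U$ and $\rho\ge1$, let $U_\rho(c)=c+\rho(U-c)$. An approximation with feasible set $\hat X$ has *tightness factor* $\rho$ about $c$ if, for all $f$, $A$ and $b$,

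$$X(U_\rho(c))\subseteq\hat X\subseteq X(U).$$

Thus the approximation is conservative, and it costs no more than multiplying the amount of uncertainty by $\rho$. We ask how small $\rho$ can be for a tractable approximation.

### 1.2. Literature

Roos et al. rewrite (1) as an adjustable robust constraint and apply a lifted linear decision rule. Their main approximation result (their Theorem 2) states that $x$ satisfies (1) if there are $u,r,V$ with

$$
\begin{aligned}
&d^\top u+(1+d^\top r)f\Big(\frac{V^\top d+b(x)}{1+d^\top r}\Big)\le0, &&1+d^\top r\ge0,\\
&-D_i^\top u+(-D_i^\top r)f\Big(\frac{A_i(x)-V^\top D_i}{-D_i^\top r}\Big)\le0, &&-D_i^\top r\ge0,\quad i=1,\dots,L,
\end{aligned}\tag{3}
$$

where $D_i$ and $A_i(x)$ are columns. We denote the set of such $x$ by $X_{\rm LDR}$. This result extends Bertsimas and Sim (2006) and Zhen et al. (2022). Bertsimas et al. (2023) develop it further through a reformulation-perspectification technique. To our knowledge, none of these works gives a tightness factor for general $f$.

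Tightness factors are known for special constraints, such as conic quadratic ones (Ben-Tal et al. 2002). In two-stage linear problems, asymmetry appears in the performance bounds of Bertsimas et al. (2011), and Ben-Tal et al. (2020) replace the uncertainty set by a dominating simplex.

The closest guarantees for general $f$ come from approximating convex bodies by polytopes with few vertices. For polynomially many vertices in dimension $m$, the following is known.

- Uniform sampling gives the factor $O(m/\log m)$ (Brazitikos et al. 2017, Naszódi 2019). Huang and Rudelson (2026) show that this cannot be improved about the centroid.
- Barvinok (2014) proves that the factor $O(\sigma\sqrt m)$ exists. His construction uses a minimum-volume enclosing ellipsoid, which is hard to compute for a polytope given by inequalities.
- Eisenbrand et al. (2026) obtain $O(\sqrt{m/\log m})$ in randomized polynomial time for zonotopes, matching a lower bound of Khot and Naor (2008). They also show that $m/\log m$ is optimal for symmetric bodies given by a membership oracle.

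For general polytopes (2), even symmetric ones, the best polynomial-time factor we know of is therefore $O(m/\log m)$.

### 1.3. Contributions

For bounded sets (2), we prove the following.

- We give a convex system whose feasible set always contains $X_{\rm LDR}$. With $O(L)$ constraints, the same order as (3), it has tightness factor $O(\sqrt{\sigma m})$ with high probability. More constraints give a smaller factor (Theorems 1 and 2). A deterministic variant achieves $O(\sqrt{\sigma m\ln L})$ (Theorem 3).
- The tightness factor of (3) is at least $m/\sigma$, for every polytope and every center (Theorem 4).
- With $N$ oracle calls to $f$, where $L^2\le N\le e^L$ and $L$ is large, the best worst-case factor is of order $\min\{\sqrt{\sigma L/\ln N},L/\ln N\}$. Our system attains it (Theorem 5 and Corollary 1).

Theorem 6 treats nonpolyhedral compact sets.

### 1.4. Paper organization and notation

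Section 2 presents the approximation, its guarantee and the lower bounds. Section 3 covers other convex sets. The longer proofs are in Appendices A to C.

**Notation.** We write $f^*$ for the conjugate of $f$, $f_\infty$ for its recession function, and $\delta^*(\cdot\mid U)$ for the support function of $U$. At $t=0$ the perspective $tf(v/t)$ means $f_\infty(v)$. Its epigraph

$$\mathcal K=\{(v,t,s)\in\mathbb R^p\times\mathbb R\times\mathbb R\mid t\ge0,\ tf(v/t)\le s\}$$

is a closed convex cone (Rockafellar 1970, Section 8). With $T_x(\zeta)=(A(x)\zeta+b(x),1,0)$, constraint (1) reads $T_x(U)\subseteq\mathcal K$.

The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. Polynomial time means polynomially many real arithmetic operations, elementary function evaluations and random draws, in terms of $N$ and the size of the description of $U$.

## 2. The Robust Counterpart

### 2.1. Reformulation with Scenarios

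Take scenarios $\zeta^1,\dots,\zeta^N$ with $D\zeta^j=d$. They need not be nonnegative. Let $X_N$ be the set of $x$ for which there are $k^1,\dots,k^L$ such that

$$
\begin{cases}
k^i\in\mathcal K & i=1,\dots,L,\\[2pt]
T_x(\zeta^j)-\sum_{i=1}^L\zeta^j_i\,k^i\in\mathcal K & j=1,\dots,N.
\end{cases}\tag{4}
$$

This system is convex. It consists of $L+N$ perspective constraints of the same type as the $L+1$ constraints in (3).

**Theorem 1.** *For all $f$, $A$ and $b$:*

*(i) $X_{\rm LDR}\subseteq X_N$;*

*(ii) if $U\subseteq\operatorname{conv}\{\zeta^1,\dots,\zeta^N\}$, then $X_N\subseteq X(U)$;*

*(iii) if all scenarios lie in $U_\rho(c)$, then $X(U_\rho(c))\subseteq X_N$.*

*Proof.* Given a solution of (3), put

$$k^0=(V^\top d+b(x),\,1+d^\top r,\,-d^\top u),\qquad k^i=(A_i(x)-V^\top D_i,\,-D_i^\top r,\,D_i^\top u).$$

System (3) says precisely that $k^0,\dots,k^L\in\mathcal K$. Direct substitution gives

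$$T_x(\zeta)=k^0+\sum_{i=1}^L\zeta_ik^i\qquad\text{whenever }D\zeta=d. \tag{5}$$

Hence (4) holds, which proves (i).

For (ii), the map $\zeta\mapsto T_x(\zeta)-\sum_i\zeta_ik^i$ is affine, so it sends the convex hull of the scenarios into $\mathcal K$. For $\zeta\in U$ we also have $\sum_i\zeta_ik^i\in\mathcal K$, because $\zeta\ge0$. Adding the two gives $T_x(\zeta)\in\mathcal K$.

For (iii), take $k^1=\dots=k^L=0$. □

### 2.2. Conservative Approximation

It remains to find few scenarios that surround $U$ closely. The next theorem is our main result.

**Theorem 2.** *There are absolute constants $C_0\ge e$ and $C$ with the following property. Let $U$ be a bounded set (2) of dimension $m\ge1$ and asymmetry $\sigma$, and let $N\ge C_0m$. Put*

$$\lambda=\ln\frac{eL}{m},\qquad\kappa=\min\Big\{m,\ln\frac Nm\Big\},\qquad\rho=C\min\Big\{\sqrt{\frac{\sigma m\lambda}{\kappa}},\ \frac m\kappa\Big\}. \tag{6}$$

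*A randomized polynomial-time algorithm, given only $D$, $d$ and $N$, finds $c\in U$ and $\zeta^1,\dots,\zeta^N\in U_\rho(c)$ whose convex hull contains $U$ with probability at least $1-e^{-\sqrt{mN}}$. On this event, simultaneously for all $f$, $A$ and $b$,*

$$X_{\rm LDR}\cup X(U_\rho(c))\subseteq X_N\subseteq X(U).$$

The proof is in Appendix B. The second term in the minimum is the known bound for uniform sampling. The first term is new. It comes from sampling a Gaussian density that is smoothly tapered to zero near the facets of $U$ and their reflections. The proof gives $C=330$; we have not optimized the constants.

If $N\ge C_0L$, then either $\kappa=m$ or $\kappa\ge\lambda$, and so $\rho\le C\sqrt{\sigma m}$. If $U$ is symmetric, the factor $2\rho$ holds about its center of symmetry. Indeed, placing that center at the origin gives $\rho U-(\rho-1)c\subseteq(2\rho-1)U$.

For a box of dimension $m$, we obtain $O(\sqrt{m/\ln m})$ with $O(m^2)$ constraints. The same order holds for the budget set $\{\xi\in\mathbb R^\ell\mid\|\xi\|_\infty\le1,\ \|\xi\|_1\le\ell/2\}$, with $\ell$ in place of $m$. To see this, write $\xi=\xi^+-\xi^-$ with $\xi^\pm\in[0,1]^\ell$ and $\mathbf 1^\top(\xi^++\xi^-)\le\ell/2$. This is a set (2) with $L=4\ell+1$, and the center $\xi^\pm=\mathbf 1/8$ shows that $\sigma\le7$.

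When no failure probability is acceptable, the following variant applies.

**Theorem 3.** *For a bounded set (2), a deterministic polynomial-time algorithm finds $c\in U$ and fewer than $4m$ scenarios in $U_\rho(c)$ whose convex hull contains $U$, with $\rho=O(\sqrt{\sigma m\ln L})$.*

### 2.3. Lower Bounds

We first compare with (3). The proofs for this subsection are in Appendix C.

**Theorem 4.** *Let $U$ be a bounded set (2), let $c\in U$, and let $1\le\rho<m/\sigma$. There is a finite piecewise linear convex function $f$ that is nonpositive on $U_\rho(c)$, but for which (3) with $A=I$ and $b=0$ is infeasible.*

On every symmetric polytope, Theorem 2 therefore reduces the factor from at least $m$ to $O(\sqrt m)$, while the number of constraints remains $O(L)$.

We next compare with all methods that treat $f$ as a black box. An *oracle call* returns the value of $f$, $f_\infty$ or $f^*$ at a chosen point, together with a subgradient when the value is finite. A *$\rho$-test* for $(U,c)$ is a possibly randomized algorithm that receives a matrix $A$ and an oracle for a finite convex function $f$. With probability at least $2/3$, it must

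- accept if $f(A\zeta)\le0$ on $U_\rho(c)$, and
- reject if $f(A\zeta)>0$ for some $\zeta\in U$.

Its running time is unrestricted. Checking feasibility in an approximation with tightness factor $\rho$ is such a test.

**Theorem 5.** *For all integers $L\ge2$ and $N\ge1$ and every real $\sigma\ge1$, there is a bounded set (2) with $L$ variables and asymmetry at most $\sigma$ such that, for every $c\in U$, any $\rho$-test with at most $N$ oracle calls has*

$$\rho\ge\frac1{91}\min\Big\{\sqrt{\frac{\sigma L}{\ln(4N)}},\ \frac{L}{\ln(4N)}\Big\}.$$

**Corollary 1.** *Let $\max\{L^2,C_0L\}\le N\le e^L$. In the worst case over bounded sets (2) with $L$ variables and asymmetry at most $\sigma$, the best factor of a test with $N$ calls and a freely chosen center is*

$$\Theta\Big(\min\Big\{\sqrt{\frac{\sigma L}{\ln N}},\ \frac L{\ln N}\Big\}\Big).$$

*Theorem 2 attains this order.*

*Proof.* Evaluating $f$ at the scenarios from a successful run of Theorem 2 is a test with $N$ calls. We have $m\lambda\le L$ and $\ln(N/m)\ge\frac12\ln N$. This gives the upper bound when $\kappa=\ln(N/m)$. When $\kappa=m$ we have $\rho\le C$, which suffices because $\ln N\le L$. Theorem 5 gives the lower bound. □

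This optimality concerns the parameters $L$, $\sigma$ and $N$. We do not know whether the factor $\lambda$ in (6) is needed when $L\gg m$. Methods that exploit an explicit formula for $f$ are not subject to Theorem 5.

## 3. Extension to general convex uncertainty sets

Now let $U\subseteq\mathbb R^L_+$ be any compact convex set of dimension $m\ge1$. We add a variable $w\in\mathbb R^L$ and replace (4) by

$$k^i\in\mathcal K\ \ \forall i,\qquad T_x(\zeta^j)-\sum_{i=1}^L\zeta^j_ik^i-\big(0,0,\delta^*(w\mid U)-w^\top\zeta^j\big)\in\mathcal K\ \ \forall j. \tag{7}$$

The new term belongs to $\mathcal K$ at every $\zeta\in U$ and vanishes for $w=0$. Hence parts (ii) and (iii) of Theorem 1 hold for (7), with the same proofs.

System (7) also accepts every solution of the approximation that Roos et al. give in their Theorem 4 for $U=\{\zeta\ge0\mid h_\ell(\zeta)\le0\ \forall\ell\}$. That approximation asks for $\nu_\ell\ge0$ and $u_\ell$ such that, with $w=\sum_\ell u_\ell$,

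$$\sum_\ell\nu_\ell h_\ell^*(u_\ell/\nu_\ell)+f(b(x))\le0,\qquad f_\infty(A_i(x))\le w_i\quad\forall i.$$

By Fenchel's inequality, the sum is at least $\delta^*(w\mid U)$. So $k^i=(A_i(x),0,w_i)$ solves (7).

**Theorem 6.** *Let $U\subseteq\mathbb R^L_+$ be compact and convex, of dimension $m\ge1$. Suppose that $c^0\in U$ satisfies $c^0-U\subseteq\sigma(U-c^0)$.*

*(a) There exist a center and at most $m(m+3)$ scenarios for which (7) has tightness factor $3\sqrt{(1+\sigma)m}$.*

*(b) Suppose that $U=\{\zeta\mid D\zeta=d,\ S(\zeta)\succeq0\}$, where $S$ is an affine map into the symmetric matrices of order $M$, and that $S(c^0)\succ0$. If $S$, $c^0$ and $\sigma$ are also given as input, the scenario construction of Theorem 2 holds with $\lambda=\ln(4M)$. Thus (7) has the tightness factor (6) with probability at least $1-e^{-\sqrt{mN}}$.*

Part (a) is an existence statement. By moving the center, it replaces the linear dependence on $\sigma$ in Barvinok's bound by a square root. Part (b) is algorithmic and covers, for example, intersections of ellipsoids and halfspaces. It gives $O(\sqrt{\sigma m})$ with $O(mM)$ scenarios.

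## Appendix A: Centers and Ellipsoids

If $c^0-U\subseteq\sigma(U-c^0)$, then every $\zeta\in U$ has a partner $\zeta'\in U$ with

$$(1+\sigma)c^0=\zeta+\sigma\zeta'. \tag{8}$$

For a set (2), this is equivalent to $\zeta\le(1+\sigma)c^0$ for all $\zeta\in U$. Hence $\sigma$ and $c^0$ can be found by linear programming (Belloni and Freund 2008).

Xiong and Freund (2026) prove that convex bodies admit ellipsoidal roundings with ratio $\sqrt{\sigma m}$, and we claim no novelty for that ratio. We need a version for matrix inequalities in which the center stays away from the boundary, so we include a proof.

**Lemma 1.** *Let $U=\{\zeta\mid D\zeta=d,\ S(\zeta)\succeq0\}$ be compact, of dimension $m\ge1$. Let $\bar c\in U$ satisfy $S(\bar c)\succ0$ and $S(\zeta)\preceq4\sigma S(\bar c)$ on $U$, where $\sigma\ge1$. In deterministic polynomial time one can find $c\in(\bar c+U)/2$ and coordinates $\zeta=c+By$, $y\in\mathbb R^m$, on the affine hull of $U$ with the following property. Write*

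$$S(c)^{-1/2}S(c+By)S(c)^{-1/2}=I+\bar S(y),\qquad\bar S(y)=\sum_jy_jS_j,\qquad Y=\{y\mid I+\bar S(y)\succeq0\}.$$

*Then $\sum_jS_j^2\preceq I$, and every $y\in Y$ satisfies $\|\bar S(y)\|\le8\sigma$ and $|y|^2\le528\,\sigma m$.*

*Proof.* Identify the affine hull with $\mathbb R^m$, and for now let $\bar S$ denote the linear part of $S$. Maximize $\ln\det B$ over symmetric $B\succ0$ and $z\in U$, subject to

$$\sum_{j=1}^m\bar S(Be_j)\,S(c)^{-1}\bar S(Be_j)\preceq S(c),\qquad c=(\bar c+z)/2. \tag{9}$$

This is a convex problem by Schur complements, and small $B$ satisfy (9) strictly. The left side depends on $B$ only through $BB^\top$. Consequently the problem is invariant under affine changes of coordinates, and (9) implies $c+By\in U$ for $|y|\le1$. The maximum is therefore attained.

For any feasible point, (9) is the claim $\sum_jS_j^2\preceq I$. Moreover, $0\preceq S(\zeta)\preceq8\sigma S(c)$ on $U$, which gives the bound on $\|\bar S(y)\|$.

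To bound $|y|$, normalize an optimal solution to $c=0$, $B=I$ and $S(0)=I$. Let $W\succeq0$ be a Lagrange multiplier for (9), and put $G_{jk}=\operatorname{tr}(WS_jS_k)$. Stationarity in $B$ gives $2G=I$. Complementary slackness gives $\operatorname{tr}W=\operatorname{tr}G=m/2$.

The derivative of the Lagrangian with respect to $c$ is $h\mapsto\operatorname{tr}(W'\bar S(h))$, where $W'=W+\sum_jS_jWS_j$. Note that $W'\succeq W$ and $\operatorname{tr}W'=m$. Optimality in $z$, together with $S(z)=2I-S(\bar c)\preceq2I$, shows that all $y\in U$ satisfy

$$\operatorname{tr}(WS(y))\le\operatorname{tr}(W'S(y))\le\operatorname{tr}(W'S(z))\le2m.$$

Since $\bar S(y)^2=(S(y)-I)^2\preceq I+8\sigma S(y)$, we obtain

$$|y|^2=2\operatorname{tr}(W\bar S(y)^2)\le m+32\sigma m\le33\sigma m.$$

Finally, it suffices to solve the problem to additive accuracy $1/10$. The ellipsoid method does this in polynomial time, since $U$ lies between the ellipsoids on which the Frobenius norm of $S(\bar c)^{-1/2}\bar S(\zeta-\bar c)S(\bar c)^{-1/2}$ is at most $1$ and at most $4\sigma\sqrt M$, with $M$ the order of $S$.

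Represent an approximate solution in the normalized coordinates by $(c',B')$, where $B'$ is symmetric with eigenvalues $\beta_j>0$. Its midpoint with the optimum is feasible, so

$$\sum_j\ln\frac{1+\beta_j}{2\sqrt{\beta_j}}\le\frac1{20}.$$

All terms are nonnegative, which forces $\beta_j\ge1/2$. Hence $|B'^{-1}(y-c')|^2\le16\cdot33\,\sigma m$ on $U$. □

We apply the lemma to a set (2) as follows. Discard the coordinates that vanish identically on $U$, and take $S(\zeta)=\operatorname{Diag}(\zeta)$.

The analytic center $c^*$, which maximizes $\sum_i\ln\zeta_i$ over $U$, satisfies $\sum_i\zeta_i/c_i^*\le L$ on $U$ by first-order optimality. By the midpoint argument above, solving this problem to accuracy $1/10$ yields $c^1\in U$ with $c^1\ge c^*/2$.

Use $\bar c=(c^0+c^1)/2$, which is admissible by (8). The resulting center satisfies $c\ge c^1/4$. So on $U$ we have $\sum_i\zeta_i/c_i\le8L$ and $0\le\zeta_i/c_i\le8\sigma$.

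Write $\zeta_i/c_i=1+a_i^\top y$, and set $a_i=0$ for the discarded coordinates. Then $Y=\{y\mid a_i^\top y\ge-1\ \forall i\}$, and every $y\in Y$ satisfies

$$|a_i|\le1,\qquad|a_i^\top y|\le8\sigma,\qquad|y|^2\le528\,\sigma m,\qquad\sum_{i=1}^L(a_i^\top y)^2\le65\,\sigma L. \tag{10}$$

The last bound uses $(a_i^\top y)^2\le1+8\sigma\zeta_i/c_i$.

## Appendix B: Proofs for Conservative Approximations

For a probability measure $\mu$ on $\mathbb R^m$, define the halfspace depth

$$\operatorname{depth}_\mu(v)=\inf_\theta\ \mu\{y\mid\theta^\top y\ge\theta^\top v\}.$$

Put $\beta=e^{-\sqrt{mN}}$. The first lemma is the net argument used by Naszódi (2019).

**Lemma 2.** *Let $N\ge C_0m$, and suppose that every point of $Y/\rho$ has depth at least $\frac1{16}e^{-\kappa/4}$. Then $N$ independent samples from $\mu$ contain $Y/\rho$ in their convex hull with probability at least $1-\beta/3$.*

*Proof.* We use the net theorem for halfspaces (Blumer et al. 1989). It provides an absolute constant $C'$ such that, for $\eta\le1/2$, a sample of size at least

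$$C'\eta^{-1}\big(m\ln(1/\eta)+\ln(3/\beta)\big)$$

meets every closed halfspace of measure at least $\eta$, with probability at least $1-\beta/3$.

Take $R=N/m$ and $\eta=R^{-1/4}/16\le\frac1{16}e^{-\kappa/4}$. The required size is $m\cdot O(R^{3/4})$, which is at most $N$ once $C_0$ is large enough. A point outside the convex hull of the sample lies on the boundary of a closed halfspace that the sample misses. So that point has depth less than $\eta$. □

The second lemma is a standard comparison with the Hellinger affinity.

**Lemma 3.** *If $\mu$ has an even density $g$, then*

$$\operatorname{depth}_\mu(v)\ge\tfrac14\,\mathcal I(v)^2,\qquad\text{where }\ \mathcal I(v)=\int\sqrt{g(y+v)g(y-v)}\,dy.$$

*Proof.* The integrand is even. For $H=\{y\mid\theta^\top y\ge0\}$, the Cauchy–Schwarz inequality therefore gives

$$\mathcal I(v)\le2\int_H\sqrt{g(y+v)g(y-v)}\,dy\le2\sqrt{\mu(H+v)}.\qquad\square$$

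The third lemma is the main estimate. Let $\chi(t)=1$ for $|t|\le1/2$ and $\chi(t)=\sin(\pi|t|)$ otherwise. Let $\psi=\chi^2$ on $[-1,1]$ and $\psi=0$ elsewhere. Since $\chi$ is concave and nonnegative on $[-1,1]$, the function $\psi$ is even and log-concave.

The proof replaces one factor at a time, in the manner of the comparison inequalities of Šidák (1967) and Kanter (1977). The taper makes the cost of each replacement quadratic in the shift.

**Lemma 4.** *Let $a_1,\dots,a_L\in\mathbb R^m$ have norm at most one, with $L\ge m$, and put $\alpha=43\ln(eL/m)$. Let $\mu$ have density*

$$g(y)\ \propto\ e^{-\alpha|y|^2/2}\prod_{i=1}^L\psi(a_i^\top y). \tag{11}$$

*If $|a_i^\top v|\le1/8$ for all $i$, then*

$$\operatorname{depth}_\mu(v)\ge\frac14\exp\Big(-\alpha|v|^2-\frac{60m}L\sum_{i=1}^L(a_i^\top v)^2\Big).$$

*Proof.* For $|\delta|\le1/8$, let $\psi_\delta(t)=\sqrt{\psi(t+\delta)\psi(t-\delta)}$. This function is even and log-concave. We first show that

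$$\psi_\delta(t)\ge\psi(t)-20\,\delta^2\,\mathbf 1\{1/4<|t|\le1\}. \tag{12}$$

The inequality is immediate for $|t|\le1/4$ and for $|t|>1$. For the remaining $t$, put $F(\delta)=\chi(t+\delta)\chi(t-\delta)$.

We have $|\chi|\le1$ and $|\chi'|\le\pi$, and $\chi'$ is $\pi^2$-Lipschitz. So $F'$ is $4\pi^2$-Lipschitz. Since $F'(0)=0$, it follows that $F(\delta)\ge\psi(t)-2\pi^2\delta^2$.

If $|t|+|\delta|\le1$, then $\psi_\delta(t)=F(\delta)$. Otherwise $\chi(|t|+|\delta|)\le0\le\chi(|t|-|\delta|)$, so $F(\delta)\le0\le\psi_\delta(t)$. This proves (12).

Now put $\delta_i=a_i^\top v$ and

$$J_i=\int e^{-\alpha|y|^2/2}\prod_{l\le i}\psi_{\delta_l}(a_l^\top y)\prod_{l>i}\psi(a_l^\top y)\,dy.$$

Then $\mathcal I(v)=e^{-\alpha|v|^2/2}J_L/J_0$. If $a_i=0$, then $J_i=J_{i-1}$.

Otherwise, integrate all factors except the $i$-th over the hyperplanes $a_i^\top y=t$. This gives

$$J_{i-1}=\int\varphi\psi,\qquad J_i=\int\varphi\psi_{\delta_i},\qquad\varphi(t)=e^{-\alpha t^2/(2|a_i|^2)}h(t).$$

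The function $h$ is even. It is log-concave because marginals of log-concave functions are log-concave (Prékopa 1973). Hence $h$ is nonincreasing in $|t|$.

Since $|a_i|\le1$, for $|t|\ge1/8$ we get

$$\varphi(2t)\le e^{-3\alpha/128}\varphi(t)\le\frac m{eL}\varphi(t).$$

As $\psi=1$ on $[-1/2,1/2]$, it follows that

$$\int_{1/4<|t|\le1}\varphi(t)\,dt=2\int_{1/8<|t|\le1/2}\varphi(2t)\,dt\le\frac{2m}{eL}J_{i-1}.$$

Combining this with (12) yields

$$J_i\ge\Big(1-\frac{15m}L\delta_i^2\Big)J_{i-1}\ge\exp\Big(-\frac{30m}L\delta_i^2\Big)J_{i-1}.$$

The last step uses $1-s\ge e^{-2s}$ on $[0,1/2]$. Multiply over $i$ and apply Lemma 3. □

*Proof of Theorem 2.* Take $C=330$. We construct coordinates $\zeta=c+By$, in which $U$ becomes $Y$, and a measure $\mu$ on $Y$ that satisfies the hypothesis of Lemma 2. We then sample $y^1,\dots,y^N$ from $\mu$ and set

$$\zeta^j=c+\rho By^j.$$

These scenarios lie in $U_\rho(c)$. Their convex hull contains $U$ whenever that of the $y^j$ contains $Y/\rho$.

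*Case 1: the first term in (6) is the minimum.* Then $\sigma\le m/(\lambda\kappa)\le m\lambda/\kappa$, so $\rho\ge330\sigma$. Use the coordinates in (10) and the density (11), whose support lies in $Y$.

For $v\in Y/\rho$, we have $|a_i^\top v|\le8\sigma/\rho\le1/8$. Also

$$\alpha|v|^2+\frac{60m}L\sum_i(a_i^\top v)^2\le\frac{(43\cdot528+60\cdot65)\,\sigma m\lambda}{\rho^2}\le\frac\kappa4.$$

Lemma 4 gives the required depth.

*Case 2: the second term is the minimum.* We follow the known argument for uniform sampling. In isotropic coordinates, $U$ has radius at most $m+1$ (Kannan et al. 1995). By Hoeffding's inequality, the average $c$ of polynomially many uniform samples is within distance $1/10$ of the centroid in these coordinates, except with probability $\beta/6$.

A halfspace containing a point at isotropic distance $t$ from the centroid contains at least a fraction $1/e-t$ of the volume (Bertsimas and Vempala 2004). So every halfspace containing $c$ contains at least a quarter of the volume of $U$.

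Let $\mu$ be uniform on $Y$. For $z\in Y$ and $Q=\{y\in Y\mid\theta^\top y\ge0\}$, the set $(1-1/\rho)Q+z/\rho$ lies in $Y\cap\{y\mid\theta^\top y\ge\theta^\top z/\rho\}$. Therefore

$$\operatorname{depth}_\mu(z/\rho)\ge\tfrac14(1-1/\rho)^m\ge\tfrac14e^{-2m/\rho}\ge\tfrac14e^{-\kappa/4}.$$

*Running time.* Both densities are log-concave and can be evaluated up to normalization. In the coordinates (10), each is maximal at the origin and supported in a ball of polynomial radius. Each is also within a constant factor of its maximum on a ball of inverse polynomial radius.

Such densities can be sampled, within their support, to total variation error $\eta$ in time polynomial in the dimension and $\ln(1/\eta)$ (Lovász and Vempala 2006). Choose the errors to sum to at most $\beta/3$. The total failure probability is then at most $\beta$. The inclusions between the feasible sets follow from Theorem 1. □

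*Proof of Theorem 3.* Use the coordinates (10). Let $m'$ be a power of two with $m\le m'<2m$. Let $h^1,\dots,h^{m'}\in\{\pm1\}^m$ be the columns of the first $m$ rows of a Hadamard matrix of order $m'$.

For a sign vector $\varepsilon$, put $q^l=\operatorname{Diag}(\varepsilon)h^l$. Then $\sum_lq^l(q^l)^\top=m'I$, so

$$y=\sum_l\frac{y^\top q^l}{m'}\,q^l,\qquad\sum_l\frac{|y^\top q^l|}{m'}\le|y|.$$

With $R=\sqrt{528\sigma m}$, the $2m'$ points $\pm Rq^l$ therefore contain $Y$ in their convex hull.

Let $\gamma=\sqrt{2\ln(2Lm')}$. For uniformly random $\varepsilon$, the sum $\sum_{i,l}\cosh(\gamma a_i^\top q^l)$ has mean at most $Lm'e^{\gamma^2/2}$. Its conditional means are explicit sums of products of hyperbolic cosines. We can thus fix the signs one at a time without increasing the conditional mean.

The resulting signs give $|a_i^\top q^l|\le\gamma$ for all $i$ and $l$. So all the points lie in $\rho Y$ with $\rho=R\gamma=O(\sqrt{\sigma m\ln L})$. □

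*Proof of Theorem 6.* (a) We use contact points and their scaled reflections, as Barvinok (2014) does, but with a different center. Choose coordinates in which the minimum-volume ellipsoid containing $U$ is the unit ball.

By John (1948), there are at most $m(m+3)/2$ points $u^j\in U$ and probability weights $\pi_j$ with

$$\sum_j\pi_ju^j=0,\qquad\sum_j\pi_ju^j(u^j)^\top=I/m.$$

In particular, $0\in U$. For a unit vector $\theta$, put $t_\pm=\max_j(\pm\theta^\top u^j)$. Expanding

$$\sum_j\pi_j(t_+-\theta^\top u^j)(t_-+\theta^\top u^j)\ge0$$

gives $t_+t_-\ge1/m$. Hence the convex hull $P$ of all points $u^j$ and $-u^j/(1+\sigma)$ contains the ball of radius $((1+\sigma)m)^{-1/2}$.

Let $c=c^0/2$. By (8) and $0\in U$, we have $c^0-u^j/(1+\sigma)\in U$. It follows that $c+P/2\subseteq U$.

On the other hand, $U-c$ lies in the ball of radius $3/2$. For $\rho=3\sqrt{(1+\sigma)m}$ we conclude that

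$$U\subseteq c+\rho P/2\subseteq U_\rho(c).$$

Take the vertices of $c+\rho P/2$ as scenarios.

(b) By (8), we have $S(\zeta)\preceq(1+\sigma)S(c^0)$ on $U$. So Lemma 1 applies with $\bar c=c^0$. Case 2 of the proof of Theorem 2 is unchanged.

In Case 1, we again have $\rho\ge330\sigma$. Put $\alpha=8\ln(4M)$, and let $\mu$ be the Gaussian $\mathcal N(0,\alpha^{-1}I)$ conditioned on $Y_0=\{y\mid\|\bar S(y)\|\le1\}\subseteq Y$.

Since $\sum_jS_j^2\preceq I$, a standard Gaussian vector $\xi$ satisfies $\Pr(\|\bar S(\xi)\|\ge t)\le2Me^{-t^2/2}$ (Tropp 2012). The event $\|\bar S(y)\|\le1/2$ thus has probability at least $1/2$ before conditioning. In particular, $\mu$ can be sampled by rejection.

For $v\in Y/\rho$ we have $\|\bar S(v)\|\le1/2$, so $y\pm v\in Y_0$ on this event. Consequently $\mathcal I(v)\ge\frac12e^{-\alpha|v|^2/2}$. Lemmas 1 and 3 give

$$\operatorname{depth}_\mu(v)\ge\tfrac1{16}\exp\big(-8\cdot528\,\sigma m\lambda/\rho^2\big)\ge\tfrac1{16}e^{-\kappa/4}.$$

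Lemma 2 completes the proof. □

## Appendix C: Proofs of the Lower Bounds

*Proof of Theorem 4.* Let $f$ be the $\ell_\infty$-distance to $U_\rho(c)$, so that $f_\infty=\|\cdot\|_\infty$. Suppose that (3) is feasible. Then (5) holds with $k^i=(v^i,t_i,s_i)\in\mathcal K$, and all $s_i$ are nonnegative.

Let $\mathcal J$ index the coordinates that do not vanish identically on $U$. The last component of (5), evaluated at a relative interior point of $U$, gives $s_i=0$ for $i\in\mathcal J$. For these $i$ we can therefore write $v^i=t_iy^i$ with $y^i\in U_\rho(c)$.

Let $E$ be the linear space parallel to $U$. By (5), every $h\in E$ satisfies $h=\sum_{i\in\mathcal J}h_it_iy^i$ and $\sum_{i\in\mathcal J}h_it_i=0$. Thus

$$h=\sum_{i\in\mathcal J}h_it_i(y^i-c).$$

Take the trace of this representation of the identity on $E$, and use (8):

$$m=\sum_{i\in\mathcal J}t_i(y^i_i-c_i)\le\rho\sum_{i\in\mathcal J}t_i\big((1+\sigma)c_i^0-c_i\big)=\rho\sigma(1-t_0)\le\rho\sigma.$$

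The last equality holds because $\sum_it_i\zeta_i=1-t_0$ for all $\zeta\in U$. This contradicts $\rho<m/\sigma$. □

The next proof hides a random halfspace, as Khot and Naor (2008) do for the cube. Huang and Rudelson (2026) exploit a center that lies far from a complicated face. We use a join of cubes, so that every center lies far from one of them.

*Proof of Theorem 5.* Put $\Lambda=\ln(4N)$. If $L<32\Lambda$, the bound is below one and there is nothing to prove. Otherwise let

$$k=\min\Big\{\Big\lfloor\frac{\sigma+1}2\Big\rfloor,\Big\lfloor\frac L{32\Lambda}\Big\rfloor\Big\},\qquad s=\Big\lfloor\frac L{2k}\Big\rfloor.$$

Then $k\ge\min\{\sigma/4,L/(64\Lambda)\}$ and $s\ge L/(4k)\ge8\Lambda$.

*The polytope.* Use nonnegative variables $\zeta^\pm_{lj}$ for $l\le k$ and $j\le s$, and fix any remaining variables at zero. Require that $t_l=\zeta^+_{lj}+\zeta^-_{lj}$ does not depend on $j$, and that $\sum_lt_l=1$. Every variable is at most one, and the point with all $\zeta^\pm_{lj}=1/(2k)$ is feasible. So the asymmetry is at most $2k-1\le\sigma$.

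Given $c\in U$, choose $l$ with $t_l(c)\le1/k$. Let

$$A\zeta=(z,t)=(\zeta_l^+-\zeta_l^-,\ t_l)\in\mathbb R^s\times\mathbb R.$$

On $U$ we have $\|z\|_\infty\le t$. Points of $U_\rho(c)$ have the form $\rho\zeta-(\rho-1)c$ with $\zeta\in U$. They therefore satisfy $\|z\|_\infty\le t+\tau$, where $\tau=2(\rho-1)/k$.

*The functions.* For $\gamma=\sqrt{2s\Lambda}$ and $\varepsilon\in\{\pm1\}^s$, define

$$f_0(z,t)=\|z\|_\infty-t-\tau,\qquad f_\varepsilon(z,t)=\max\{\|z\|_\infty,\ \varepsilon^\top z/\gamma\}-t-\tau.$$

A test must accept $f_0$. Suppose that $\tau<s/\gamma-1$. Since $(\varepsilon,1)\in AU$ and $f_\varepsilon(\varepsilon,1)>0$, the test must then reject every $f_\varepsilon$.

*The oracle calls.* Call $u\in\mathbb R^s$ *revealing* if $\varepsilon^\top u>\gamma\|u\|_\infty$. For fixed $u$ and uniformly random $\varepsilon$, Hoeffding's inequality bounds the probability of this by $e^{-\gamma^2/(2s)}=1/(4N)$.

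If $z$ is not revealing, then $f_0$ and $f_\varepsilon$ agree at $(z,t)$. Since $f_\varepsilon\ge f_0$, every subgradient of $f_0$ there is also one of $f_\varepsilon$. The same holds for the recession functions $f_0+\tau$ and $f_\varepsilon+\tau$.

The conjugates equal $\tau$ on their domains, where zero is a subgradient. These domains are $B_1\times\{-1\}$ and $\operatorname{conv}(B_1\cup\{\varepsilon/\gamma\})\times\{-1\}$, with $B_1$ the $\ell_1$ unit ball. If the conjugates differ at $(w,-1)$, then $\operatorname{sign}(w)^\top w>1$. As $w$ lies in the larger hull, $\operatorname{sign}(w)$ must be revealing.

Let the oracles for $f_0$ and $f_\varepsilon$ give identical answers whenever these observations permit. Fix the random choices of the test and run it on $f_0$. With probability at least $3/4$ over $\varepsilon$, none of its $N$ calls distinguishes $f_\varepsilon$ from $f_0$. On average, the test therefore accepts $f_\varepsilon$ with probability at least $2/3-1/4>1/3$. This is a contradiction.

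Hence $\tau\ge\sqrt{s/(2\Lambda)}-1\ge\frac12\sqrt{s/(2\Lambda)}$, and

$$\rho\ge\frac{k\tau}2\ge\sqrt{\frac{kL}{128\Lambda}}\ge\frac1{91}\min\Big\{\sqrt{\frac{\sigma L}\Lambda},\ \frac L\Lambda\Big\}.\qquad\square$$

## References

Barvinok A (2014) Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices* 2014(16):4341–4356.

Belloni A, Freund RM (2008) On the symmetry function of a convex set. *Mathematical Programming* 111:57–93.

Ben-Tal A, El Housni O, Goyal V (2020) A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming* 182:57–102.

Ben-Tal A, Nemirovski A, Roos C (2002) Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization* 13(2):535–560.

Bertsimas D, den Hertog D, Pauphilet J, Zhen J (2023) Robust convex optimization: A new perspective that unifies and extends. *Mathematical Programming* 200:877–918.

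Bertsimas D, Goyal V, Sun XA (2011) A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research* 36(1):24–54.

Bertsimas D, Sim M (2006) Tractable approximations to robust conic optimization problems. *Mathematical Programming* 107:5–36.

Bertsimas D, Vempala S (2004) Solving convex programs by random walks. *Journal of the ACM* 51(4):540–556.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4):929–965.

Brazitikos S, Chasapis G, Hioni L (2017) Random approximation and the vertex index of convex bodies. *Archiv der Mathematik* 108:209–221.

Eisenbrand F, Rothvoss T, Russo M, Skorupinski R (2026) Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183.

Huang H, Rudelson M (2026) Hardness of approximation of centered convex bodies by polytopes. arXiv:2602.23034.

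John F (1948) Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*, 187–204 (Interscience).

Kannan R, Lovász L, Simonovits M (1995) Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* 13:541–559.

Kanter M (1977) Unimodality and dominance for symmetric random vectors. *Transactions of the American Mathematical Society* 229:65–85.

Khot S, Naor A (2008) Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing* 38(4):1448–1463.

Lovász L, Vempala S (2006) Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *47th IEEE Symposium on Foundations of Computer Science*, 57–68.

Naszódi M (2019) Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete & Computational Geometry* 61:686–693.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34:335–343.

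Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Roos E, Ben-Tal A, de Ruiter FJCT, den Hertog D, Zhen J. Tractable approximation of hard uncertain optimization problems. Manuscript.

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62:626–633.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12:389–434.

Xiong Z, Freund RM (2026) Symmetry-dependence in rounding of a convex body. arXiv:2608.30876.

Zhen J, de Ruiter FJCT, Roos E, den Hertog D (2022) Robust optimization for models with uncertain second-order cone and semidefinite programming constraints. *INFORMS Journal on Computing* 34(1):196–210.
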